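# Intrinsic Dimensionality and the Benefit of Leaving the Data Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary can perturb an object so that its $k$ nearest neighbours all drop out of its neighbourhood (removal), or so that it drops out of all of theirs (evasion). The known bounds for these two manipulations are identical. We compare their optimal costs for data on a manifold of high intrinsic dimensionality $m$, where only evasion can profit from leaving the manifold. We show that the costs separate at $k=\alpha_c m$, where $\alpha_c=1/\mathbb P(|N|>1)\approx3.1515$ and $N$ is standard normal. Below this threshold they are equal, and we give their common value explicitly. Above it, leaving the manifold saves a positive fraction of the cost. Asymptotically this fraction is at most one half, and it tends to one half exactly when $k/m\to\infty$.

**Keywords:** Adversarial learning, Nearest neighbours, Intrinsic dimensionality, Phase transition

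## 1 Introduction

Nearest-neighbour search supports many systems for retrieval, classification and filtering. It is also fragile: when the local intrinsic dimensionality (LID) is high, a small perturbation changes the rank of a chosen neighbour [1,2].

Barbe [3] separates four such manipulations. Two of them, removing a neighbour and evading its neighbourhood, receive the same bound. Both can be applied to many targets at once, provided that some direction points away from all of them. That report studies the existence of the direction, and suggests that it is governed by the representational dimension rather than the LID. It leaves aside the length of the best perturbation.

We ask whether the two manipulations really have the same cost when the whole neighbourhood is targeted. For data on a manifold, this turns out to be the same as asking: *how many neighbours must a point escape before it pays to leave the manifold?*

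The directional criterion suggests at most $2m$, since beyond that number every tangent direction approaches some neighbour. The answer is $3.1515\ldots\times m$. We determine the cost of evasion whenever $k$ is at least of order $m$. We determine the cost of removal up to the threshold and when $k/m\to\infty$. In the remaining range we only bound it, tightly enough to prove that the two costs separate.

Section 2 gives the setting, two tools and the earlier results. Section 3 states our lemmas and theorems, and Section 4 evaluates the formulas. Section 5 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Local intrinsic dimensionality and ranks

Let $\mu$ be a distribution on $\mathbb R^d$, and let $F_y(\rho)$ be the mass of the ball of centre $y$ and radius $\rho$. As in [3], ranks are taken by expectation: in a database of size $n$, the rank of $z$ seen from $y$ is $nF_y(|y-z|)$.

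We fix a reference point $x$. We assume that near $x$, the measure $\mu$ is carried by an embedded $C^1$ manifold $\mathcal M$ of dimension $m<d$, with a density that is continuous and positive at $x$. Then $F_x(\lambda\rho)/F_x(\rho)\to\lambda^m$ as $\rho\to0$, so the LID at $x$ is $m$.

### 2.2 Two probabilistic tools

Let $G$ be a $k\times m$ matrix, and let $\mathbf N\in\mathbb R^k$ and $h\in\mathbb R^m$, all with independent standard normal entries.

**Theorem 1 ([4,5]).** *Let $S\subset\mathbb R^m\times\mathbb R^l$ and $U\subset\mathbb R^k$ be compact, and let $\psi$ be continuous on $S\times U$. Put*

$$\Phi_1=\min_{(w,v)\in S}\max_{u\in U}\ \langle u,Gw\rangle+\psi(w,v,u),$$

$$\Phi_2=\min_{(w,v)\in S}\max_{u\in U}\ |w|\langle \mathbf N,u\rangle+|u|\langle h,w\rangle+\psi(w,v,u).$$

*Then $\mathbb P(\Phi_1<c)\le2\,\mathbb P(\Phi_2\le c)$ for every $c$. If $S$ and $U$ are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi_1>c)\le2\,\mathbb P(\Phi_2\ge c)$.*

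The statement in [5] has $l=0$. The version above follows by applying it to the vector $(w,\tau v)$ and letting $\tau\to0$.

**Theorem 2 ([6]).** *Draw $k\ge m+1$ independent points from a distribution on $\mathbb R^m$, and let $\varepsilon k\ge8$. The probability that some open ball of mass at least $\varepsilon$ contains none of them is at most $2\,(2ek/(m+1))^{m+1}\,2^{-\varepsilon k/2}$.*

This is the $\varepsilon$-net theorem for balls, whose VC dimension is $m+1$.

### 2.3 Previous results

Amsaleg et al. [1] bound the perturbation needed to change the rank of one target, and Furon [2] finds its limit law. For several targets, the bound of [3] is $\sqrt{1-k^{-2/m}}$ in units of the neighbourhood radius. It requires a direction making no acute angle with any target.

By Wendel's theorem [7], such a tangent direction exists, as $n\to\infty$, with probability $2^{1-k}\sum_{j<m}\binom{k-1}{j}$. This falls from one to zero at $k\approx2m$. The importance of codimension for adversarial examples is stressed in [8], in the setting of classification.

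Our problem is related to the spherical perceptron with negative margin [9], with the difference that our margins are random and depend on the norm being minimised. Stojnic [10] used Gaussian comparison for the convex perceptron. Montanari, Zhong and Zhou [11] bound the negative one from both sides, and construct solutions by linear programming. For another optimisation problem under perceptron constraints, Sclocchi and Urbani [12] predict by the replica method a transition where the active constraints become as numerous as the variables. We use all these ideas, and our threshold is a proved instance of that last mechanism.

## 3 Theoretical results

Draw $n$ independent points from $\mu$. Let $z_1,\dots,z_k$ be those nearest to $x$, and let $r$ be the distance to the next one. Following the first two cases of [3], we say that a point $y\in\mathbb R^d$

1. *removes* the neighbours if $F_y(|y-z_i|)\ge F_x(r)$ for all $i\le k$;
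2. *evades* the neighbours if $F_{z_i}(|y-z_i|)\ge F_x(r)$ for all $i\le k$.

In both cases, every rank concerned must reach that of the first non-neighbour. The costs $R_n$ and $V_n$ are the respective infima of $|y-x|/r$.

### 3.1 Preliminary lemmas

**Lemma 1.** *As $n\to\infty$, the pair $(R_n,V_n)$ converges in law to $(R,V)$, where*

$$R=\min\{|y|:\ y\in\mathbb R^m,\ |y-z_i|\ge1\ \ \forall i\},\qquad V=\min\{|y|:\ y\in\mathbb R^d,\ |y-z_i|\ge1\ \ \forall i\},\tag{1}$$

*and $z_1,\dots,z_k$ are independent and uniform in the unit ball of $\mathbb R^m\subset\mathbb R^d$. If evasion is restricted to $y\in\mathcal M$, its cost converges in law to $R$.*

Thus $V\le R$, and $R/V$ measures the benefit of leaving the manifold. From now on we work with (1). Limits are taken as $m\to\infty$ with $k=k(m)$, and "w.h.p." means with probability tending to one.

Both costs are described by the increasing family of polyhedra

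$$P_t=\{y\in\mathbb R^m:\ 2\langle y,z_i\rangle+1-|z_i|^2\le t\ \ \forall i\le k\}.$$

**Lemma 2.**

1. *$V^2\le t$ if and only if $P_t$ contains a point with $|y|^2\le t$.*
2. *A point $y\in\mathbb R^m$ is admissible in (1) if and only if $y\in P_{|y|^2}$. If $V^2\le t<R^2$, then $P_t$ is non-empty and lies in the open ball of radius $\sqrt t$.*
3. *If $V<R$, then $P_t$ is empty for every $t<V^2$.*

For $z$ uniform in the unit ball and $|y|=s$, let

$$p_t(s)=\mathbb P\big(2\langle y,z\rangle+1-|z|^2>t\big),\qquad L(s)=p_{s^2}(s)=\mathbb P(|y-z|<1).$$

**Lemma 3.** *If $m\ge4$ and $t\ge2/(m+1)$, then $p_t$ is non-decreasing on $[0,\infty)$.*

**Lemma 4.** *Fix $\varepsilon\in(0,1)$. If $k\ge m$, $t\ge2/(m+1)$ and $kL(\sqrt t)\le(1-\varepsilon)m$, then $\mathbb P(V^2\le t<R^2)\to0$.*

The next two lemmas pass to a Gaussian model. Let $N$ be standard normal, with density $\varphi$ and upper tail $Q$. Let $T$ be an independent exponential variable of mean one, and let $\mathbf T$ be a vector of $k$ independent copies of $T$, independent of $G,\mathbf N,h$. With coordinatewise conventions, define

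$$K_b=\{w\in\mathbb R^m:\ Gw+\mathbf T\le b\},\qquad H(\sigma,b)=\mathbb E(\sigma N+T-b)_+^2,\qquad \gamma_\alpha(\sigma,b)=\sqrt{\alpha H(\sigma,b)}-\sigma.$$

**Lemma 5.** *Let $k\le m^A$ for a constant $A$, and let $\eta=m^{-1/4}$. There is a coupling under which, w.h.p.,*

$$K_{b-\eta}\subset\sqrt m\,P_{2b/m}\subset K_{b+\eta}\qquad\text{for all }|b|\le\ln^2m.$$

**Lemma 6.**

1. *W.h.p. $K_b$ contains a point of norm at most $\sigma$ in each of two cases: when $k/m\to\alpha$ and $\sigma,b$ are fixed with $\gamma_\alpha(\sigma,b)<0$; and when $kH(\sigma,b)/(m\sigma^2)\to0$.*
2. *Let $k/m\to\alpha$, and let $b(\cdot)$ be continuous with $\gamma_\alpha(\sigma,b(\sigma))>0$ on $[0,s]$. Then w.h.p. no $w$ with $|w|\le s$ belongs to $K_{b(|w|)}$.*

Our formulas involve the quantities

$$\Psi(a)=\Big(a^2+\frac1{a^2}\Big)Q(a)+\Big(\frac1a-a\Big)\varphi(a),\qquad \alpha_c=\frac1{2Q(1)},$$

$$\beta(\alpha)=\min\big\{b\ge0:\ \alpha H(\sigma,b)\le\sigma^2\text{ for some }\sigma\in[0,\sqrt{2b}]\big\}.$$

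**Lemma 7.** *For $\alpha>0$, the equation $\Psi(a)=1/\alpha$ has a unique root $a=a(\alpha)>0$, and $a(\alpha_c)=1$. Moreover:*

1. *$\gamma_\alpha(\sigma,\sigma^2/2)$ is positive for $0\le\sigma<2a$ and vanishes at $\sigma=2a$.*
2. *At any zero of $\gamma_\alpha$, we have $\partial_\sigma\gamma_\alpha=\alpha\,\mathbb P(\sigma N+T>b)-1$. At $(2a,2a^2)$ this equals $2\alpha Q(a)-1$, which has the sign of $\alpha-\alpha_c$.*
3. *The function $\Gamma(b)=\min_{0\le\sigma\le\sqrt{2b}}\gamma_\alpha(\sigma,b)$ is strictly decreasing and vanishes at $\beta(\alpha)$. We have $\beta=2a^2$ if $\alpha\le\alpha_c$, and $\beta<2a^2$ if $\alpha>\alpha_c$.*

### 3.2 Main theorems

**Theorem 3.** *If $\limsup k/m<\alpha_c$, then $R=V$ w.h.p. If $k/m\to\alpha\in(0,\alpha_c]$, then $\sqrt m\,R$ and $\sqrt m\,V$ both converge in probability to $2a(\alpha)$.*

**Theorem 4.** *Let $k/m\to\alpha\in(\alpha_c,\infty)$. Put $\nu=\sqrt{2\beta(\alpha)}$ and $a_+=Q^{-1}(1/(2\alpha))$. Then $\sqrt m\,V\to\nu$ in probability. There is $\varepsilon_0=\varepsilon_0(\alpha)>0$ such that, for every $\varepsilon>0$, w.h.p.*

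$$2a(\alpha)+\varepsilon_0\ \le\ \sqrt m\,R\ \le\ 2a_++\varepsilon.\tag{2}$$

*Moreover $\nu<2a(\alpha)$ and $2a_+<2\nu$.*

**Theorem 5.** *Let $k/m\to\infty$ at any rate, and put $\theta=\sqrt{1-(m/k)^{2/m}}$. Then $V/\theta\to1$ and $R/\theta\to2$ in probability.*

Passing to subsequences on which $k/m$ converges in $[0,\infty]$, we obtain the answer to our question.

**Corollary 1.** *For every sequence $k(m)$ and every $\varepsilon>0$, w.h.p. $1\le R/V\le2+\varepsilon$. With convergence in probability,*

$$R/V\to1\iff\limsup k/m\le\alpha_c,\qquad\qquad R/V\to2\iff k/m\to\infty.$$

*Remark 1.* By Lemma 2, $V$ is the same for all $d>m$. Below the threshold, additional representational dimensions are of no use to the adversary. Above it, the first one gives the whole benefit.

*Remark 2.* By (2), the formula of Theorem 3 for $R$ fails at every $\alpha>\alpha_c$. The removal cost therefore has a transition at $\alpha_c$ in its own right.

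*Remark 3.* Lemma 2 expresses $V^2$ as the value of a convex program in $(y,t)$. Below the threshold, this program computes w.h.p. the value of the non-convex removal problem exactly.

## 4 Numerical results

The table gives rounded values of the formulas above. They are not used in the proofs.

| $k/m$ | limit of $\sqrt m\,V$ | limit of, or bounds on, $\sqrt m\,R$ |
|---|---|---|
| 1 | 1.30 | 1.30 |
| 2 | 1.71 | 1.71 |
| $\alpha_c$ | 2 | 2 |
| 10 | 2.56 | 2.78 to 3.29 |
| 100 | 3.35 | 4.28 to 5.15 |

On this scale the bound of [3] is about $\sqrt{2\ln m}$ in every row, so it exceeds the optimum by an unbounded factor. Both costs pass smoothly through $k=2m$, where tangent escape directions cease to exist.

## 5 Conclusion

Removing a neighbourhood and evading it have the same cost up to about $3.15$ neighbours per intrinsic dimension. Beyond that point evasion is cheaper, because it can leave the manifold, and for large neighbourhoods it costs half as much.

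We have not identified the limit of $\sqrt m\,R$ for $\alpha_c<\alpha<\infty$, nor shown that it exists. The analogy with [9,12] suggests a formula with replica symmetry breaking. Our results also let the database grow before the dimension does. It would be useful to know how large $n$ must be for the threshold to appear.

## A Remaining proofs

### Lemma 1

*Proof.* Put $x=0$, identify the tangent space with $\mathbb R^m$, and let $\pi$ be the orthogonal projection onto it. Small spheres around $x$ meet $\mathcal M$ transversally, so they have no mass. Given a small $r$, the neighbours in random order are therefore independent, with law $\mu$ conditioned on the ball of radius $r$. Since $r\to0$ in probability, it suffices to treat a deterministic sequence $r\to0$.

Divide lengths by $r$ and masses by $F_x(r)$. The manifold becomes locally the graph of a function tending to zero in $C^1$ on compact sets. The measure converges vaguely to Lebesgue measure on $\mathbb R^m$, normalised on the unit ball. So the mass of the ball of centre $y$ and radius $\rho$ tends to $(\rho^2-|y-\pi y|^2)_+^{m/2}$. This convergence is locally uniform, by monotonicity in $\rho$ and continuity of the limit.

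By Skorokhod's representation, we may assume that the rescaled neighbours converge almost surely to independent uniform points $z_i$. The normalised left sides of the removal and evasion conditions then tend, locally uniformly in $y$, to $|\pi y-z_i|^m$ and $|y-z_i|^m$.

Let $R(\rho)$ and $V(\rho)$ be the minima (1) with $\rho$ in place of $1$. For every $\varepsilon>0$, all limit points of $R_n$ lie in $[R(1-\varepsilon),R(1+\varepsilon)]$. The same holds for evasion within $\mathcal M$, and the analogous statement holds for $V_n$.

It remains to show that $R(\cdot)$ and $V(\cdot)$ are almost surely continuous at $1$. For each configuration $z\in\mathbb R^{mk}$ they are monotone, so they have countably many discontinuities. By scaling, the configuration $z/\rho$ has a discontinuity at $1$ exactly when $z$ has one at $\rho$. The exceptional configurations thus meet each ray in a countable set, and have measure zero. ∎

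### Lemma 2

*Proof.* Expanding $|y-z_i|^2$ shows that $y\in\mathbb R^d$ is admissible exactly when $\pi y\in P_{|y|^2}$. A point of $P_t$ with norm at most $\sqrt t$ can be given a normal component that brings its norm to $\sqrt t$. This proves part 1 and the first claim of part 2.

If $V^2\le t<R^2$, the convex set $P_t$ meets the closed ball of radius $\sqrt t$ but not its boundary sphere. It therefore lies in the open ball.

Finally, let $V<R$ and suppose $y\in P_t$ with $t<V^2$. Then $y\in P_{V^2}$, so $|y|<V$ by part 2. Applying part 1 at $\max(t,|y|^2)<V^2$ gives a contradiction. ∎

### Lemma 3

*Proof.* A coordinate of $z$ has density $c_m(1-\xi^2)_+^{(m-1)/2}$, where $c_m\sim\sqrt{m/2\pi}$. For $s>0$, put $q(\xi)=1-t+2s\xi-\xi^2$ and $c=t/(2s)$. Slicing orthogonally to $y$ gives

$$p_t(s)=c_m\int\min\{1-\xi^2,q(\xi)\}_+^{(m-1)/2}d\xi,\qquad p_t'(s)=(m-1)c_m\int_{-\infty}^c\xi\,q_+^{(m-3)/2}d\xi.$$

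The derivative of $(c-\xi)\,q_+^{(m-1)/2}$ has integral zero over $(-\infty,c)$. Expanding it, we obtain

$$\big((m-1)c+(m+1)s\big)\int_{-\infty}^c\xi\,q_+^{(m-3)/2}d\xi=\int_{-\infty}^c\Big(\frac{(m+1)t}2-1+m\xi^2\Big)q_+^{(m-3)/2}d\xi.$$

The right side is non-negative, so $p_t'(s)\ge0$. ∎

### Lemma 4

*Proof.* We adapt the counting argument of Campi and Garatti [13]. Extend the sample to an infinite sequence, and fix a unit vector $e$. Almost surely:

- any set $I$ of $m$ constraint hyperplanes meets in a single point $y_I$;
- no point lies on $m+1$ of these hyperplanes;
- $e$ is not in the span of any $m-1$ of the $z_i$.

Call $I\subset\{1,\dots,j\}$ a *$j$-basis* if $y_I$ satisfies the first $j$ constraints and $e$ lies in the cone generated by $(z_i)_{i\in I}$. In that case $y_I$ is the unique maximiser of $\langle e,\cdot\rangle$ under those constraints, so there is at most one $j$-basis.

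Let $\mathcal A$ be the event that $e$ lies in the cone of $z_1,\dots,z_m$, and put $W=p_t(|y_{\{1,\dots,m\}}|)$. The expected number of $j$-bases is

$$\binom jm\,\mathbb E\big[\mathbf 1_{\mathcal A}(1-W)^{j-m}\big]\le1.\tag{3}$$

If $V^2\le t<R^2$, then $P_t$ is non-empty and bounded by Lemma 2. Linear programming duality provides a $k$-basis $I$, and $|y_I|<\sqrt t$. By Lemma 3, $p_t(|y_I|)\le L$, where $L=L(\sqrt t)$. For any $j\ge k$, inequality (3) now gives

$$\mathbb P(V^2\le t<R^2)\le\binom km\mathbb E\big[\mathbf 1_{\mathcal A}\mathbf 1_{W\le L}(1-W)^{k-m}\big]\le\frac{\binom km}{\binom jm}(1-L)^{k-j}\le\Big(\frac{1-m/j}{1-L}\Big)^{j-k}.$$

Take $j=k+\lfloor\varepsilon k\rfloor$. Then $m/j-L\ge\varepsilon^2m/(2k)$, so the last expression is at most $\exp(-\lfloor\varepsilon k\rfloor\varepsilon^2m/(2k))$. This tends to zero. ∎

### Lemma 5

*Proof.* Let $g_i$ be the rows of $G$, and set $z_i=e^{-T_i/m}g_i/|g_i|$. These points are independent and uniform in the ball. The $i$-th constraint for $w/\sqrt m\in P_{2b/m}$ reads

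$$\langle g_i,w\rangle+\frac{|g_i|\,e^{T_i/m}}{\sqrt m}\Big(\frac m2\big(1-e^{-2T_i/m}\big)-b\Big)\le0.\tag{4}$$

W.h.p., for all $i$, we have $T_i\le(A+1)\ln m$ and $\big||g_i|/\sqrt m-1\big|\le m^{-1/3}$. The second term of (4) is then $T_i-b+O(m^{-1/3}\ln^2m)$, uniformly in $i$ and $b$. ∎

### Lemma 6

*Proof.* We condition on $\mathbf T$ and apply Theorem 1 with $l=0$, with $S$ a centred ball, with $U=\{u\ge0:|u|\le1\}$, and with $\psi=\langle u,\mathbf T-b\rangle$. Then $\Phi_1=\min_{w\in S}|(Gw+\mathbf T-b)_+|$. Put

$$J(\sigma,b)=|(\sigma\mathbf N+\mathbf T-b)_+|-\sigma|h|.$$

If $k/m\to\alpha$, the law of large numbers gives $J/\sqrt m\to\gamma_\alpha$ in probability. The convergence is locally uniform because $J$ is convex.

For part 1, let $S$ have radius $\sigma$. The choice $w=-\sigma h/|h|$ shows that $\Phi_2\le J(\sigma,b)_+$. Letting $c\downarrow0$ in the convex half of Theorem 1 gives $\mathbb P(\Phi_1>0)\le2\,\mathbb P(J(\sigma,b)>0)$. This tends to zero in the first case by the convergence above. In the second case it does so by Markov's inequality, as $|h|^2/m\to1$.

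For part 2, let $S$ have radius $s$, and replace $b$ by $b(|w|)$. Choosing $u$ along $(|w|\mathbf N+\mathbf T-b(|w|))_+$ gives $\Phi_2\ge\min_{\sigma\le s}J(\sigma,b(\sigma))$, which exceeds $1$ w.h.p. Hence $\Phi_1\ge1$ w.h.p. ∎

### Lemma 7

*Proof.* For $a>0$, the variable $Y=N+T/(2a)-a$ has density $2a\,e^{-2au}Q(a-u)$. Integrate by parts and use $e^{-2au}\varphi(u-a)=\varphi(u+a)$. This gives

$$\mathbb P(Y>0)=2Q(a),\qquad \mathbb E\,Y_+^2=\frac{Q(a)}{2a^2}+\int_0^\infty\Big(u^2+\frac ua+\frac1{2a^2}\Big)\varphi(u+a)\,du=\Psi(a).$$

As $Y$ decreases with $a$, the function $\Psi$ decreases strictly from $\infty$ to $0$. Also $\Psi(1)=2Q(1)$, so $a(\alpha_c)=1$. Part 1 follows from $H(\sigma,\sigma^2/2)=\sigma^2\Psi(\sigma/2)$ and $H(0,0)=2$.

Gaussian integration by parts gives $\partial_\sigma H=2\sigma\,\mathbb P(\sigma N+T>b)$, which yields the formula in part 2. For the sign, we use the factorisation

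$$2Q(a)-\Psi(a)=\Big(a-\frac1a\Big)\Big(\varphi(a)-aQ(a)+\frac{Q(a)}a\Big).$$

The last factor is positive since $\varphi(a)>aQ(a)$. At $a=a(\alpha)$, the number $2\alpha Q(a)-1=\alpha(2Q(a)-\Psi(a))$ thus has the sign of $a-1$, which is that of $\alpha-\alpha_c$.

For part 3, note that $\gamma_\alpha$ is convex, and strictly decreasing in $b$. So $\Gamma$ is continuous and strictly decreasing, with $\Gamma(0)>0\ge\Gamma(2a^2)$, and $\beta$ is its zero. By convexity in $\sigma$, we have $\Gamma(2a^2)=0$ exactly when $\partial_\sigma\gamma_\alpha(2a,2a^2)\le0$. ∎

### Theorems 3 and 4

*Proof.* If $k\le m$, no non-empty $P_t$ is bounded, so $R=V$ by Lemma 2(2). Passing to subsequences, we may therefore assume $k/m\to\alpha\in(0,\infty)$. Write $a$, $\beta$, $\gamma$ for $a(\alpha)$, $\beta(\alpha)$, $\gamma_\alpha$.

*Step 1: the cost of evasion.* Let $\beta<b'<b$. Since $\Gamma(b')<0$, Lemma 6(1) gives w.h.p. a point of $K_{b'}$ with norm at most $\sqrt{2b'}$. By Lemmas 5 and 2, $V^2\le2b/m$.

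Now let $0<b<b'<\beta$. Since $\Gamma(b')>0$, Lemma 6(2) shows that w.h.p. $K_{b'}$ has no point of norm at most $\sqrt{2b'}$. So $V^2>2b/m$. We conclude that $\sqrt m\,V\to\sqrt{2\beta}$. By Lemma 7(3), this limit equals $2a$ if $\alpha\le\alpha_c$, and is smaller otherwise.

*Step 2: equality below the threshold.* If $\alpha<\alpha_c$, then $\partial_\sigma\gamma(2a,2a^2)<0$. So there are $\sigma>2a$ and $0<b'<b<2a^2=\beta$ with $\gamma(\sigma,b')<0$. By Lemmas 6(1) and 5, $P_{2b/m}$ is non-empty w.h.p. By Step 1, $V^2>2b/m$ w.h.p. Lemma 2(3) then forces $R=V$.

*Step 3: the upper bound on $R$.* Let $\alpha\ge\alpha_c$. Since $2\alpha Q(a)\ge1$, we have $a_+\ge a\ge1$. Fix $a'>a_+$ and put $t=4a'^2/m$. By Step 1, $V^2\le t$ w.h.p. From (4), for fixed $\sigma$ and $b$,

$$p_{2b/m}(\sigma/\sqrt m)\to\mathbb P(\sigma N+T>b).\tag{5}$$

In particular $kL(\sqrt t)/m\to2\alpha Q(a')<1$. Lemma 4 gives $\sqrt m\,R\le2a'$ w.h.p., which is the upper bound in (2). At $\alpha=\alpha_c$ we have $a_+=a=1$. As $R\ge V$, this completes Theorem 3.

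From now on, $\alpha>\alpha_c$.

*Step 4: $a_+<\nu$.* Let $\sigma$ attain the minimum $\Gamma(\beta)=0$. We have $\gamma(0,\beta)>0$, and $\gamma(\sqrt{2\beta},\beta)>0$ by Lemma 7(1). So $\sigma$ is an interior minimiser, and Lemma 7(2) gives $\mathbb P(\sigma N+T>\beta)=1/\alpha$.

Since $\beta(\cdot)$ is non-decreasing, $\beta\ge\beta(\alpha_c)=2$. Lemma 3 therefore applies with $t=2\beta/m$, and together with (5) it gives

$$2Q(a_+)=\frac1\alpha\ge\mathbb P(T>\beta)=e^{-\nu^2/2}>2Q(\nu).$$

Hence $a_+<\nu$.

*Step 5: few constraints can be nearly active.* Put $s=2a$ and $b=2a^2$. By Lemma 7(2), we can fix $\tau>0$ with

$$\alpha\,\mathbb P(sN+T>b)>1+3\tau.\tag{6}$$

We claim that for some $\zeta\in(0,1/4)$, w.h.p. every $w$ with $|w|\le s+1$ leaves at most $(1+2\tau)m$ coordinates of $Gw+\mathbf T-b$ in $[-\zeta,\zeta]$.

W.h.p. $\|G\|\le C\sqrt m$, where $C=\sqrt\alpha+2$. Take a net of the ball of radius $s+1$ with mesh $\zeta\sqrt\tau/C$. It needs at most $(C'/\zeta)^m$ points, with $C'$ independent of $\zeta$ and $m$. Replacing $w$ by the nearest net point changes at most $\tau m$ coordinates by more than $\zeta$. If the claim fails, some net point thus has at least $(1+\tau)m$ coordinates in $[-2\zeta,2\zeta]$.

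At a fixed point the coordinates are independent. Their densities are at most $1$, since the density of $T$ is. The union bound is therefore $(C'/\zeta)^m\,2^k(4\zeta)^{(1+\tau)m}$, which tends to zero for small $\zeta$. This proves the claim.

*Step 6: the strict lower bound on $R$.* We show that a solution of norm close to $s$ would need more nearly active constraints than Step 5 allows. As in [14], we apply Gaussian comparison to a restricted set.

Let $0<\varepsilon<\zeta$. Let $D$ be the compact set of vectors $v\in\mathbb R^k$ such that $|v|\le m$, all $v_i\le\varepsilon$, and at most $(1+2\tau)m$ coordinates exceed $-\zeta$. Apply Theorem 1, conditionally on $\mathbf T$, with

$$S=\{w:\ ||w|-s|\le\varepsilon\}\times D,\qquad U=\{u:|u|=1\},\qquad\psi=\langle u,\mathbf T-b-v\rangle.$$

Writing $\mathbf Y=s\mathbf N+\mathbf T-b$, we have

$$\Phi_1=\min_S|Gw+\mathbf T-b-v|,\qquad\Phi_2\ge\operatorname{dist}(\mathbf Y,D)-\varepsilon|\mathbf N|-(s+\varepsilon)|h|.$$

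For small $\varepsilon$, inequality (6) shows that w.h.p. at least $(1+3\tau)m$ coordinates of $\mathbf Y$ exceed $\varepsilon$. For any $v\in D$, at least $\tau m$ of these have $v_i\le-\zeta$. Therefore

$$|\mathbf Y-v|^2\ge\sum_i(Y_i-\varepsilon)_+^2+\tau\zeta^2m.$$

It follows that, up to a term tending to zero in probability,

$$\frac{\Phi_2}{\sqrt m}\ge\sqrt{\alpha H(s,b+\varepsilon)+\tau\zeta^2}-s-\varepsilon(1+\sqrt\alpha).$$

As $\varepsilon\to0$, the right side tends to $\sqrt{s^2+\tau\zeta^2}-s>0$. Fix $\varepsilon$ so that it is positive. Then $\Phi_1>0$ w.h.p.

By Step 5 and the bound $|Gw+\mathbf T-b|=O(\sqrt m)$, w.h.p. any $w\in K_{b+\varepsilon}$ with $||w|-s|\le\varepsilon$ would have $Gw+\mathbf T-b\in D$, giving $\Phi_1=0$. So w.h.p. there is no such $w$.

Choose $\varepsilon_0\in(0,\varepsilon)$ with $(s+\varepsilon_0)^2/2<b+\varepsilon$. If $\sqrt m\,R\le s+\varepsilon_0$, Lemmas 2 and 5 give a point $w\in K_{|w|^2/2+\eta}$ with $|w|\le s+\varepsilon_0$. The case $|w|\ge s-\varepsilon$ has just been excluded. The case $|w|\le s-\varepsilon$ is excluded by Lemmas 7(1) and 6(2), applied to the function $\sigma\mapsto\sigma^2/2+c$ with a small constant $c>0$. This proves the lower bound in (2). ∎

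### Theorem 5

*Proof.* For fixed $\lambda>0$, put $\theta_\lambda^2=1-(m/k)^{2\lambda/m}$, so that $(1-\theta_\lambda^2)^{m/2}=(m/k)^\lambda$. By monotonicity and concavity in $\lambda$, the ratio $\theta_\lambda^2/\theta^2$ lies between $1$ and $\lambda$. Also $m\theta^2\ge\min\{\ln(k/m),m/2\}\to\infty$. It suffices to prove lower bounds with $\theta_\lambda$ for each $\lambda<1$, and upper bounds for each $\lambda>1$.

*Lower bounds.* Let $\lambda<1$ and $c>0$. By Theorem 2, w.h.p. every open ball of mass at least $c(m/k)^\lambda$ contains some $z_i$.

Put $t=\theta_\lambda^2$. For any $y$, the set $\{z:2\langle y,z\rangle+1-|z|^2>t\}$ is an open ball. By Lemma 3, its mass is at least $p_t(0)=(m/k)^\lambda$. Hence w.h.p. $P_t$ is empty and $V>\theta_\lambda$.

Next put $u=\theta_\lambda-m^{-1/2}$, so that $u\sim\theta_\lambda$. For an absolute constant $c>0$,

$$L(2u)=2c_m\int_u^1(1-\xi^2)^{(m-1)/2}d\xi\ \ge\ \frac{2c_m}{\sqrt m}(1-\theta_\lambda^2)^{m/2}\ \ge\ c\,(m/k)^\lambda.$$

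As $L$ is non-increasing, w.h.p. every open unit ball centred in $\mathbb R^m$ within distance $2u$ of the origin contains some $z_i$. Hence $R>2u$.

*Upper bounds.* Let $\lambda>1$, $t=\theta_\lambda^2$ and $A=2\lambda/(\lambda-1)$. If $k\ge m^A$, then

$$\mathbb P(0\notin P_t)\le k(m/k)^\lambda\le m^{-\lambda},$$

so $V\le\theta_\lambda$ w.h.p.

If $k<m^A$, then $mt/2=\lambda\ln(k/m)-o(1)$. Put $b=\lambda\ln(k/m)-1$. For every real $\xi$ we have $\mathbb E(T+\xi)_+^2\le2e^\xi$. Hence $H(1,b)\le2e^{1/2-b}$ and $kH(1,b)/m\to0$. By Lemmas 6(1) and 5, w.h.p. $P_t$ contains a point with $|y|^2\le1/m\le t$. Again $V\le\theta_\lambda$.

Finally, the intersection of two unit balls whose centres are $2\theta_\lambda$ apart lies in a ball of radius $\sqrt{1-\theta_\lambda^2}$. Thus $kL(2\theta_\lambda)\le k(m/k)^\lambda=o(m)$. Lemma 4, applied at $4\theta_\lambda^2$, gives $R\le2\theta_\lambda$ w.h.p. ∎
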